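\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\GL{\mathrm{GL}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title[Truncation of Haar random conjugates]{Truncation of Haar random conjugates of a matrix over $\mathbb{Z}_m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be any $N\times N$ matrix over $\mathbb{Z}_m$, let $d$ be the largest geometric multiplicity of an eigenvalue of $A$ modulo a prime factor of $m$, and let $X$ be Haar distributed in $\mathrm{GL}_N(\mathbb{Z}_m)$. The $S\times S$ corner of $XAX^{-1}$ is shown to become uniform in total variation when $N-d-S\to+\infty$, and singular when $N-d-S\to-\infty$. Uniformity also holds for any $(N-d)^2-Cd^2-\omega(N)$ linear statistics which, together with the trace, are linearly independent modulo each prime factor of $m$; here $C$ is a large absolute constant. Consequently, any $N^2-\omega(N)$ entries of a fixed non-trivial word in independent Haar random matrices are asymptotically independent and uniform, unless they include the whole diagonal. The results extend to commutative compact local rings, such as the $p$-adic integers.
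\end{abstract}

\maketitle

\section{Introduction}

A small corner of a Haar random matrix looks like a matrix with independent entries. For the real orthogonal group, the $S\times S$ corner has this property in total variation exactly when $S=o(\sqrt N)$, see \cite{Jiang}. For $\GL_N(\Z_m)$, where $\Z_m=\Z/m\Z$, and for compact local rings, Qiu \cite{Qiu} proved that a corner of fixed size is asymptotically uniform. Joint laws of linear functionals of a Haar random matrix over a finite field have recently been studied by Gorodetsky \cite{Gorodetsky}.

Qiu's theorem was intended as a tool for studying corners of \emph{orbital} measures. For two-sided multiplication and for congruence of symmetric matrices, where orbits have diagonal representatives, this study was carried out in \cite{BQ}; see also \cite{VanPeski}. Here we consider conjugation, for which no normal form over $\Z_{p^r}$ is available. Over a field, the interlacing theorem of S\'a and Thompson \cite{Sa,Thompson} says which matrices occur as corners in a given conjugacy class, and Ram \cite{Ram} counts the subspaces with a given profile relative to an operator. Over $\mathbb C$, Helton, Rosenthal and Wang \cite{HRW} show that a generic matrix can be given a generic characteristic polynomial by a perturbation from any fixed linear space of dimension at least $N$ on which the trace does not vanish identically.

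We ask the statistical question: how much of a random member of a \emph{prescribed} conjugacy class must be erased before the rest becomes uniform? Let $d$ be the largest geometric multiplicity of an eigenvalue modulo a prime factor of $m$. Our three answers are uniform in the class and in $m$.

\begin{itemize}
\item For corners, the threshold is $S=N-d+O(1)$, for every class (Theorem \ref{thm-corner}).
\item If the erased entries include a diagonal one, then $2dN+\omega(N)+O(d^2)$ erasures suffice, wherever they are placed (Theorem \ref{thm-all}). For $d=o(N)$ and $d\to\infty$, the corner is therefore the worst pattern to first order.
\item If moreover $d$ is bounded and each row and column has $o(N)$ erasures, their number need only exceed the dimension of the centralizer by an unbounded amount (Theorem \ref{thm-thin}). For a companion matrix this means $N+\omega(1)$ erasures.
\end{itemize}

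The last two theorems are proved for general linear statistics. In \S\ref{sec-app} we apply them to words in Haar random matrices and to pole placement. The passage to compact local rings is made in \S\ref{sec-gen}.

The proofs are elementary. The main point is a positivity argument which bounds the Fourier mass of a conjugacy class, rank by rank, in terms of its centralizer (Lemma \ref{lem-key}). The idea of sorting frequencies by rank is familiar from the character theory of $\GL_N(\F_q)$, see \cite{GH}, and Lemma \ref{lem-decay} is an additive relative of the character bounds in \cite{LT}. No character estimates are used.

\section{Notation}

Throughout, $m,N\ge2$ and $S,D,j\ge1$ are integers, with $S\le N$. Rings are commutative with identity, and scalars are identified with scalar matrices. As in \cite{Qiu}, $B[S]$ is the upper-left $S\times S$ corner of a matrix $B$. We write $\omega(N)$ for any quantity whose ratio to $N$ tends to $+\infty$, and $\omega(1)$ for any quantity tending to $+\infty$.

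The letter $X$ always denotes a Haar random element of $\GL_N$ over the ring under discussion. For a random element $\xi$ of a compact abelian group with Haar probability $\nu$, put
\[
\delta(\xi)=\sup_E\,|\PP(\xi\in E)-\nu(E)|.
\]

Let $F=\F_q$ and $u\in M_N(F)$. We set
\begin{gather*}
d(u)=\max_{\lambda\in\overline F}\dim\ker(u-\lambda),\qquad
z(u)=\dim\{h\in M_N(F):hu=uh\},\\
\rho(u)=\min_{\lambda\in F}\rank(u-\lambda),\qquad
\sigma(u)=\min\{\rho(u),N/2\}.
\end{gather*}
An eigenvalue outside $F$ has a distinct Galois conjugate, so
\begin{equation}\label{sigma}
\rank(u-\lambda)\ge\sigma(u)\qquad\text{for all }\lambda\in\overline F.
\end{equation}
For $A\in M_N(\Z_m)$, the numbers $d(A)$ and $z(A)$ are the maxima of $d(A\bmod p)$ and $z(A\bmod p)$ over the primes $p\mid m$.

A linear map $\Lambda:M_N(F)\to F^D$ is \emph{admissible} if $(\Lambda,\tr)$ maps onto $F^{D+1}$. For $\beta\ge1$, it is \emph{$\beta$-thin} if, for each $r\ge1$, its kernel contains at most $q^{\beta r}$ matrices $v$ with $\rho(v)=r$. A linear map $M_N(\Z_m)\to\Z_m^D$ is admissible, or $\beta$-thin, if its reduction modulo every prime $p\mid m$ is. For example, reading $D$ distinct entries is admissible unless all the diagonal entries are read.

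We use the following standard facts over $F$ without comment.
\begin{itemize}
\item A uniform rectangular matrix has full rank with probability at least $\prod_{i\ge1}(1-q^{-i})>1/4$.
\item The number of subspaces of $F^n$ of dimension $i$, or of codimension $i$, is at most $\min\{4q^{i(n-i)},q^{in}\}$.
\item A uniform $i$-dimensional subspace lies in a given subspace of codimension $r$ with probability at most $q^{-ir}$.
\end{itemize}

\section{Main results}\label{sec-main}

In the three theorems below, $A\in M_N(\Z_m)$ is arbitrary, and
\[
Y=XAX^{-1},\qquad d=d(A),\qquad z=z(A).
\]
The letter $C$ denotes an absolute constant. One may take $C=10^9$; we have not tried to optimize it.

\begin{thm}\label{thm-corner}
{\rm(i)} If $S\le N-d-j-5$, then $\delta(Y[S])\le2^{1-j}$.

{\rm(ii)} If $S\ge N-d+j$, then $\delta(Y[S])\ge\max\{1/4,\,1-2^{2-j^2}\}$.
\end{thm}

\begin{thm}\label{thm-all}
Let $\Lambda:M_N(\Z_m)\to\Z_m^D$ be admissible. If
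\begin{equation}\label{hyp-all}
D\le(N-d-j-10)^2-C(d+j)^2,
\end{equation}
then $\delta(\Lambda(Y))\le2^{1-j}$.
\end{thm}

\begin{rem}
For $d\ge2$, Theorem \ref{thm-corner}(ii) gives an admissible map with $D=(N-d+1)^2$ and $\delta(\Lambda(Y))\ge1/4$. Thus, for fixed $j\ge4$, condition \eqref{hyp-all} is optimal up to $O(N+d^2)$. Unlike Theorem \ref{thm-corner}, Theorem \ref{thm-all} has content only when $d/N$ is small. We do not know whether the last term of \eqref{hyp-all} can be dropped.
\end{rem}

\begin{thm}\label{thm-thin}
Let $\Lambda:M_N(\Z_m)\to\Z_m^D$ be admissible and put $H=N^2-D$.

{\rm(i)} If $\Lambda$ is $\beta$-thin and
\begin{equation}\label{hyp-thin}
H\ge z+2j+12,\qquad H\ge C\beta(d+j),
\end{equation}
then $\delta(\Lambda(Y))\le2^{1-j}$.

{\rm(ii)} For every prime $p\mid m$ we have $\delta(\Lambda(Y))\ge1-p^H/|\Gamma_p|$, where $\Gamma_p$ is the centralizer of $A\bmod p$ in $\GL_N(\F_p)$.
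\end{thm}

\begin{rem}
Suppose that $\Lambda$ erases $H$ entries, at least one of them diagonal, and at most $b$ in each row and column. A matrix of rank $r$ is determined by $r$ rows and $r$ columns which cross in an invertible minor. So at most $N^{2r}p^{2r(b+1)}$ matrices of rank $r$ over $\F_p$ are supported on the erased positions and the diagonal. Allowing for a scalar shift, we see that $\Lambda$ is $\beta$-thin with $\beta=2b+3+2\log_2N$.

Since $z\ge N$, it follows that $\delta(\Lambda(Y))\to0$ whenever $d$ is bounded, $b=o(N)$ and $H-z\to\infty$. For a companion matrix, $d=1$ and $z=N$. It is then enough to erase the diagonal and $\omega(1)$ other entries, or a principal block of side $\lceil\sqrt N\rceil+1$. If the characteristic polynomial is irreducible modulo some $p\mid m$, then $|\Gamma_p|=p^N-1$, and for the patterns with $b=o(N)$ the transition takes place at $H=N+O(1)$.
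\end{rem}

The three upper bounds come from one estimate over $F=\F_q$. Fix a non-trivial additive character $\psi$ of $F$ and define the orbital integral
\[
I(u,v)=\EE\,\psi\big(\tr(XuX^{-1}v)\big),\qquad u,v\in M_N(F).
\]
It is symmetric in $u$ and $v$ and invariant under conjugation of either. Its modulus does not change when a scalar is added to $u$ or $v$.

Let $A\in M_N(F)$ and $Y=XAX^{-1}$. Let $\Lambda:M_N(F)\to F^D$ be a linear surjection with kernel $L$, and let $L^\perp$ be the annihilator of $L$ for the form $\tr(uv)$. Put
\[
\kappa(u)=|I(A,u)|^2+\PP(uY=Yu),\qquad
\Delta=\sum_{u\in L^\perp\setminus\{0\}}\kappa(u).
\]

\begin{prop}\label{prop-field}
Let $d\ge d(A)$ and $z\ge z(A)$ be integers. Then $\Delta\le q^{-2j}/4$ in each of the following cases:
\begin{itemize}
\item[(a)] $\Lambda(B)=B[S]$ and $S\le N-d-j-5$;
\item[(b)] $\Lambda$ is admissible and \eqref{hyp-all} holds;
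\item[(c)] $\Lambda$ is admissible and $\beta$-thin, and \eqref{hyp-thin} holds.
\end{itemize}
\end{prop}

This is proved in \S\ref{sec-field}. Let us deduce the theorems from it.

\medskip
\noindent{\it Simple case: $m$ is a prime power.} It costs nothing to treat all finite local rings. The argument is of Hensel type; compare the lifting from the residue field in \cite{Pirani}.

\begin{lem}\label{lem-lift}
Let $R$ be a finite local ring with residue field $F$, let $A\in M_N(R)$, and let $\Lambda:M_N(R)\to R^D$ be a linear map whose reduction to $F$ is surjective. If $\Delta$ is formed from the reductions of $A$ and $\Lambda$, then $\delta(\Lambda(XAX^{-1}))\le2\sqrt\Delta$.
\end{lem}

\begin{proof}
Write $Y=XAX^{-1}$, and let a bar denote reduction modulo the maximal ideal $\mathfrak m$. The linear forms on $F^D$ pull back under $\bar\Lambda$ exactly to the forms $B\mapsto\tr(uB)$ with $u\in L^\perp$. By the Cauchy--Schwarz inequality and Parseval's identity, $\delta(\bar\Lambda(\bar Y))\le\frac12\sqrt\Delta$.

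Call $\bar X$ good if no non-zero element of $L^\perp$ commutes with $\bar Y$. This fails with probability at most $\Delta$. Since $\tr(u(Z\bar Y-\bar YZ))=\tr(Z(\bar Yu-u\bar Y))$, goodness means that $Z\mapsto\bar\Lambda(Z\bar Y-\bar YZ)$ maps onto $F^D$.

We claim that, given a good value of $\bar X$, the vector $\Lambda(Y)$ is uniform among the lifts of $\bar\Lambda(\bar Y)$. We use induction on $|R|$, the case $\mathfrak m=0$ being trivial. Choose $0\ne\varepsilon\in\mathfrak m$ with $\varepsilon\mathfrak m=0$, and let $Z$ be uniform in $M_N(R)$ and independent of $X$. Replacing $X$ by $(1+\varepsilon Z)X$ preserves its conditional law, and adds $\varepsilon\Lambda(ZY-YZ)$ to $\Lambda(Y)$. Given $X$, this increment is uniform on $(\varepsilon R)^D$. Hence the conditional law of $\Lambda(Y)$ is invariant under $(\varepsilon R)^D$, and the claim for $R/\varepsilon R$ implies the claim for $R$.

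It follows that $\delta(\Lambda(Y))\le\min\{1,\frac12\sqrt\Delta+\Delta\}\le2\sqrt\Delta$.
\end{proof}

Proposition \ref{prop-field} and Lemma \ref{lem-lift} give the three upper bounds over $R$, with $q^{-j}$ in place of $2^{1-j}$.

\medskip
\noindent{\it General case.} The Chinese remainder theorem splits $X$ into independent Haar random matrices, one for each prime power in the factorization of $m$. The law of $\Lambda(Y)$ and the uniform law split accordingly. Thus $\delta(\Lambda(Y))\le\sum_{p\mid m}p^{-j}$. For $j\ge2$ this is at most $2^{2-j}\sum_pp^{-2}\le2^{1-j}$, and for $j=1$ there is nothing to prove.

For the lower bounds, reduction modulo a prime does not increase $\delta$, so we may work over $F=\F_q$. Theorem \ref{thm-thin}(ii) holds because $Y$ takes at most $q^{N^2}/|\Gamma|$ values, where $\Gamma$ is the centralizer of $A$ in $\GL_N(F)$.

For Theorem \ref{thm-corner}(ii), choose the prime and $\lambda\in\overline F$ so that $\rank(A-\lambda)=N-d$. Then $\dim\ker(Y[S]-\lambda)\ge j$ always. Let $f$ be the minimal polynomial of $\lambda$, of degree $e$, and let $B$ be uniform in $M_S(F)$. Make $F^S$ an $F[t]$-module through $B$. An injective $F$-linear map $(F[t]/f)^j\to F^S$ is a module map with probability $q^{-Sej}$, so the expected number of module embeddings is at most $1$. If $\dim\ker(B-\lambda)\ge j$, there are at least $|\GL_j(\F_{q^e})|$ of them. Therefore
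\[
\PP(\dim\ker(B-\lambda)\ge j)\le|\GL_j(\F_{q^e})|^{-1}\le4q^{-j^2}.
\]
For $e\ge2$ the middle term is at most $1/3$, and for $e=1$ the matrix $B-\lambda$ is invertible with probability greater than $1/4$. This proves (ii).

\section{Estimates over a finite field}\label{sec-field}

In this section the ring is $F=\F_q$, and the notation is that of Proposition \ref{prop-field}.

\subsection{The Fourier mass of a conjugacy class}

\begin{lem}\label{lem-key}
We have $z(A)\le dN$, and
\[
\sum_{u\in M_N(F)}\kappa(u)\le5q^{z(A)},\qquad
\sum_{u\in M_N(F)}\kappa(u)\,q^{-(2d+1)\rank u}\le20.
\]
\end{lem}

\begin{proof}
For an integer $n\ge0$, put
\[
\zeta(n)=\sum_{h:\,hA=Ah}q^{-n\rank h},\qquad
K(B)=\sum_uq^{-n\rank u}\psi(\tr uB).
\]
Let $U,V$ be independent uniform matrices of sizes $N\times n$ and $n\times N$. Then $\EE\,\psi(-\tr uUV)=\PP(uU=0)=q^{-n\rank u}$, whence $K(B)=q^{N^2}\PP(UV=B)$. So $K$ is non-negative, and invariant under multiplication by invertible matrices on either side. Invariance lets us linearize the conjugation, and positivity lets us drop the invertibility of $X$:
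\begin{align*}
\sum_uq^{-n\rank u}|I(A,u)|^2
&=\EE\,K(XAX^{-1}-A)=\EE\,K(XA-AX)\\
&\le4q^{-N^2}\sum_{g\in M_N(F)}K(gA-Ag)=4\zeta(n).
\end{align*}
The last equality uses $\tr(u(gA-Ag))=\tr(g(Au-uA))$. The second term of $\kappa$ contributes exactly $\zeta(n)$. Hence $\sum_u\kappa(u)q^{-n\rank u}\le5\zeta(n)$, and $\zeta(0)=q^{z(A)}$.

Let $M$ be $F^N$, viewed as an $F[t]$-module through $A$. It is a direct sum of at most $d$ cyclic modules, so $|\Hom(T,M)|\le|T|^d$ for every finite module $T$. Taking $T=M$ gives $z(A)\le dN$. Grouping the endomorphisms of $M$ by their kernels $M'$ gives
\[
\zeta(2d+1)\le\sum_{M'\subset M}|M/M'|^{-d-1}.
\]
Since $M$ is a quotient of $F[t]^d$, this is at most the same sum over the submodules of finite index in $F[t]^d$. There are $q^{\sum_i ie_i}$ such submodules whose Hermite normal form has diagonal degrees $e_1,\dots,e_d$, and their index is $q^{\sum_ie_i}$. Thus $\zeta(2d+1)\le\prod_{i=1}^d(1-q^{i-d-1})^{-1}<4$.
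\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-field}{\rm(a)}]
Put $k=N-S$. Here $L^\perp$ consists of the matrices supported in the corner. So $XuX^{-1}\in L^\perp$ means that $\im u\subset E$ and $E'\subset\ker u$, where $F^N=E\oplus E'$ is a uniform decomposition with $\dim E'=k$. Independent uniform subspaces of dimensions $S$ and $k$ are complementary with probability at least $1/4$. Hence $\PP(XuX^{-1}\in L^\perp)\le4q^{-2k\rank u}$. As $\kappa$ is invariant under conjugation, Lemma \ref{lem-key} gives
\[
\Delta\le4\sum_{u\ne0}\kappa(u)q^{-2k\rank u}\le80q^{-(2k-2d-1)}\le80q^{-2j-9}\le q^{-2j}/4.\qedhere
\]
\end{proof}

\subsection{Decay of the orbital integral}

Theorem \ref{thm-all} requires the correct leading constant in the exponent of $I(u,v)$. We first treat two matrices of small rank.

\begin{lem}\label{lem-small}
If $\rho(u),\rho(v)\le N/8$, then $|I(u,v)|\le64q^{-\rho(u)\rho(v)}$.
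\end{lem}

\begin{proof}
We may assume that $r=\rank u=\rho(u)$ and $r'=\rank v=\rho(v)$ are positive, so that $N\ge8$. Let $U=XuX^{-1}$, and condition on $W=\im U$ and on $y=U|_W$. Choose a complement $W'$ of $W$ and put $Z=U|_{W'}:W'\to W$. All matrices with image $W$ and restriction $y$ are conjugate: they have the same invertible Fitting component, and their $(i+1)$-st powers have the rank of $y^i$. So $Z$ is uniform subject to $\im y+\im Z=W$.

Let $T:W\to W'$ be the corresponding block of $v$. Its rank $\tau=\dim(W+vW)/W$ depends only on $W$, and $\tr(Uv)-\tr(ZT)$ depends only on $W$, $W'$ and $y$. We claim that
\begin{equation}\label{cond}
|\EE_Z\,\psi(\tr ZT)|\le4q^{-\tau(N-2r)}.
\end{equation}
Write $W=\im y\oplus W_2$. The two components of $Z$ are independent; the first is a uniform map and the second is a uniform surjection. So the expectation vanishes unless $T$ kills $\im y$. In that case it equals $\EE\,\psi(\sum_{i\le\tau}\phi_i(x_i))$, where $x_1,\dots,x_\tau\in W'$ are fixed linearly independent vectors and $(\phi_i)$ is a uniform linearly independent tuple of forms on $W'$.

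The sum of this character over all tuples satisfying a given space of linear relations $P\subset F^\tau$ is $0$ if $P\ne F^\tau$, and $1$ if $P=F^\tau$. By M\"obius inversion on the lattice of subspaces, the expectation is
\[
(-1)^\tau q^{\tau(\tau-1)/2}\prod_{i=0}^{\tau-1}(q^{N-r}-q^i)^{-1}.
\]
Since $\tau\le r$, this proves \eqref{cond}.

Next we bound the probability of a given value of $\tau$. The space $J=v(\ker T)$ lies in $W\cap\im v$; let $i$ be its dimension. Then $\ker T\cap\ker v$ has dimension $r-\tau-i$. It therefore contains a subspace $J'$ of dimension $\max\{r-\tau-2i,0\}$ with $J\cap J'=0$.

Realize $W$ as the image of a uniform injection $F^r\to F^N$. There are at most $q^{ir+(\tau+2i)r}$ choices for the preimages of $J$ and $J'$. A given pair of subspaces with zero intersection is mapped into $\im v$ and $\ker v$ respectively with probability at most $4q^{-i(N-r')-r'(r-\tau-2i)}$. Hence the value $\tau$ has probability at most
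\[
4q^{-rr'+\tau(r+r')}\sum_{i\ge0}q^{-i(N-3r-3r')}\le8q^{-rr'+\tau(r+r')}.
\]
With \eqref{cond}, we obtain $|I(u,v)|\le32q^{-rr'}\sum_{\tau\ge0}q^{-\tau(N-3r-r')}\le64q^{-rr'}$.
\end{proof}

\begin{lem}\label{lem-large}
If $a$ is an integer with $1\le a\le\min\{\rho(v),N/3\}$, then
\[
|I(u,v)|\le4q^{7a^2-a\sigma(u)}.
\]
\end{lem}

\begin{proof}
{\it Step 1: there is a subspace $W$ of dimension $a$ such that $E=W+vW$ has dimension $2a$.} We may assume that $\rank v=\rho(v)$. If $\rho(v)\le N-a$, choose $W$ meeting both $\ker v$ and $\im v$ trivially. This can be done one vector at a time, since a vector space is not a union of two proper subspaces.

Otherwise $\rho(v)>2a$, and we again add one vector at a time. Suppose that this stops at a subspace $W$ of dimension less than $a$. Then $vx\equiv\lambda(x)x$ modulo $E$ for every $x\notin E$. If $x,x'$ are independent modulo $E$, considering $x+x'$ shows that $\lambda(x)=\lambda(x')$. As $\dim F^N/E\ge2$, the function $\lambda$ is constant. Hence $\im(v-\lambda)\subset E$, which contradicts $\rho(v)>2a$.

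{\it Step 2: averaging.} Let $U=XuX^{-1}$ and condition on $U|_W$. Consider the vector space of matrices $Z$ with $\im Z\subset W$ and $Z(W+UW)=0$. They satisfy $Z^2=ZUZ=0$, so
\[
(1+Z)U(1+Z)^{-1}=U+ZU-UZ,
\]
and this matrix agrees with $U$ on $W$. Conjugation by $1+Z$ therefore preserves the conditional law of $U$. The average over $Z$ of $\psi(\tr Z(Uv-vU))$ vanishes unless $(Uv-vU)W\subset W+UW$. Thus
\begin{equation}\label{event}
|I(u,v)|\le\PP(UvW\subset W+UW+vUW).
\end{equation}

{\it Step 3: counting.} The event in \eqref{event} depends only on $T=U|_E$. For a linear map $T:E\to F^N$, put
\[
b=\dim(E+TE)/E,\qquad b'=\dim(E+TW)/E\le\min\{a,b\}.
\]
At most $q^{b'N+6a^2}$ maps with a given $b'$ satisfy the event. Indeed, there are at most $q^{b'N}$ choices for $E+TW$, then at most $q^{3a^2}$ for $T|_W$, and then at most $q^{3a^2}$ for $T|_{vW}$.

For fixed $T$, the equality $U|_E=T$ says that $u\gamma x=\gamma Tx$ for all $x\in E$, where $\gamma=X^{-1}|_{E+TE}$. At the cost of a factor $4$, we may take $\gamma$ to be a uniform linear map. Let $E_1=\{x\in E:Tx\in E\}$, which has dimension $2a-b$.

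The equations for $x\in E_1$ involve only $\gamma|_E$, and they form a linear system of rank at least $(2a-b)\sigma(u)$. To see this, restrict to $\gamma|_E=\gamma'\pi$, where $\pi:E\to E_1$ is a projection. The system becomes $u\gamma'-\gamma'\pi T|_{E_1}=0$. Triangularizing $\pi T|_{E_1}$ over $\overline F$ makes it block triangular with $2a-b$ diagonal blocks of the form $u-\lambda$, and \eqref{sigma} applies.

The remaining equations prescribe $\gamma$ on $b$ vectors which are independent modulo $E$. Therefore
\[
\PP(U|_E=T)\le4q^{-bN-(2a-b)\sigma(u)}\le4q^{-b'N-a\sigma(u)}.
\]
Summing over $T$ and $b'$ bounds \eqref{event} by $4(a+1)q^{6a^2-a\sigma(u)}$, as required.
\end{proof}

\begin{lem}\label{lem-decay}
For all $u,v\in M_N(F)$ and all integers $0\le a\le\rho(v)$,
\[
|I(u,v)|\le64\,q^{-\sigma(u)\,a\,(1-500a/N)}.
\]
\end{lem}

\begin{proof}
Since $|I|\le1$, we may assume that $u$ is not scalar and $1\le a<N/500$. If $\rho(u)>N/8$, then $7a^2\le56\sigma(u)a^2/N$ and Lemma \ref{lem-large} applies. If $\rho(u),\rho(v)\le N/8$, Lemma \ref{lem-small} applies.

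If $\rho(u)\le N/8<\rho(v)$, use Lemma \ref{lem-large} with $u,v$ exchanged and with $a'=\lceil\rho(u)/28\rceil$. Since $7a'\le N/32+7\le N/16$, it gives
\[
|I(u,v)|\le4q^{-a'N/16}\le4q^{-\rho(u)N/448}\le4q^{-\sigma(u)a}.\qedhere
\]
\end{proof}

\subsection{Arbitrary linear statistics}

By a theorem going back to Flanders \cite{Flanders}, a space of matrices of dimension $aN$ contains a matrix of rank at least $a$. We need a counting version.

\begin{lem}\label{lem-flanders}
Let $v$ be uniform in a subspace $L_0\subset M_N(F)$ of dimension at least $aN$. For $0\le r<N$,
\[
\PP(\rho(v)\le r)\le32\,q^{1-(a-r)(N-r)}.
\]
\end{lem}

\begin{proof}
Put $n=N-r$, and let $V$ be a uniform $n$-dimensional subspace of $F^N$, independent of $v$. Fix $\lambda\in F$. If $\rank(v-\lambda)\le r$, then $V\subset\ker(v-\lambda)$ with conditional probability at least $q^{-nr}/4$. Averaging over $v$ first, we get
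\[
\PP(\rank(v-\lambda)\le r)\le4q^{nr}\,\EE\,q^{-\dim(L_0|_V)}.
\]
For $1\le i\le N$, let $L_i$ be the space of $i$-th rows of the members of $L_0$ whose first $i-1$ rows vanish. Then
\[
\sum_{i=1}^N\dim L_i=\dim L_0,\qquad\sum_{i=1}^N\dim(L_i|_V)\le\dim(L_0|_V).
\]
Let $k=\dim L_i$. If $\dim(L_i|_V)=\tau$, then $\tau\ge\tau_0=\max\{0,k-r\}$, and some subspace of $L_i$ of dimension $k-\tau$ vanishes on $V$. This has probability at most $4q^{-(k-\tau)(n-\tau)}$. Hence
\[
\EE\,q^{-N\dim(L_i|_V)}\le4q^{-kn}\sum_{\tau\ge\tau_0}q^{-\tau(\tau-k+r)}\le8q^{-kn}.
\]
H\"older's inequality with $N$ equal exponents now gives $\EE\,q^{-\dim(L_0|_V)}\le8q^{-an}$. It remains to sum over $\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-field}{\rm(b)} and {\rm(c)}]
Let $L_0=L\cap\ker\tr$. By admissibility, $\dim L_0=N^2-D-1$ and $L_0^\perp=L^\perp\oplus F$. With $v$ uniform in $L_0$, put
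\[
\varphi(u)=\PP(XuX^{-1}\in L_0^\perp)=\EE_v\,I(u,v).
\]
Both $\kappa$ and $\varphi$ are invariant under conjugation and under addition of scalars. Therefore
\[
\Delta={\sum_u}'\,\kappa(u)\varphi(u),
\]
where the sum runs over one representative of each non-zero class of $M_N(F)/F$, chosen so that $\rank u=\rho(u)$.

Put $n=d+j\ge2$ and $s=2n+19\le12n$. Separating the terms with $\sigma(u)=\rho(u)$ from those with $\sigma(u)=N/2$, we find by Lemma \ref{lem-key} that
\begin{equation}\label{sum}
{\sum_u}'\,\kappa(u)q^{-s\sigma(u)}\le20q^{-(s-2d-1)}+5q^{dN-sN/2}\le25q^{-2j-18}.
\end{equation}
Below we write $\sigma$ for $\sigma(u)$.

\smallskip
{\it Case} (b). Since $n+10\le6n$ and $C$ is large, \eqref{hyp-all} implies
\[
N\ge\sqrt C\,n\ge2000s,\qquad\dim L_0\ge(s+1)N+2000s^2.
\]
Set $a=\lceil s+2000s^2/N\rceil$ and $\theta=1-500a/N$. Then
\[
\dim L_0\ge aN,\qquad a\le2s\le N/1000,\qquad a\theta\ge s.
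\]
Lemma \ref{lem-decay} gives $|I(u,v)|\le64q^{-\sigma\theta\min\{\rho(v),a\}}$. For $r<a$ we have $N-r-\sigma\theta\ge2$, so Lemma \ref{lem-flanders} yields
\[
\varphi(u)\le64q^{-\sigma\theta a}\Big(1+32q\sum_{r=0}^{a-1}q^{-(a-r)(N-r-\sigma\theta)}\Big)\le1500\,q^{-s\sigma}.
\]
By \eqref{sum}, $\Delta\le37500\,q^{-2j-18}\le q^{-2j}/4$.

\smallskip
{\it Case} (c). Thinness gives $q^H=|L|\le3q^{\beta N}$, so $H\le3\beta N$. Thus \eqref{hyp-thin} implies $N\ge2000s$ and $H\ge7\beta s$. Lemma \ref{lem-decay} gives $|I(u,v)|\le64q^{-\sigma\min\{\rho(v),2s\}/2}$. As $L_0$ contains at most $q$ scalars,
\[
\varphi(u)\le64q^{-s\sigma}+q^{1-H}\Big(q+64\sum_{r=1}^{2s}q^{(\beta-\sigma/2)r}\Big).
\]
If $\sigma\ge4\beta$, the sum over $r$ is at most $1$, and the second term is at most $33q^{2-H}$. If $\sigma<4\beta$, the second term is at most $129q^{1+2\beta s-H}\le129q^{-s\sigma}$. In both cases $\varphi(u)\le193q^{-s\sigma}+33q^{2-H}$. By \eqref{sum}, Lemma \ref{lem-key} and \eqref{hyp-thin},
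\[
\Delta\le4825\,q^{-2j-18}+165\,q^{z+2-H}\le q^{-2j}/4.\qedhere
\]
\end{proof}

The theorems of \S\ref{sec-main} are now proved.

\section{Two applications}\label{sec-app}

A law which is invariant under conjugation is a mixture of uniform laws on conjugacy classes. To apply Theorem \ref{thm-all} to it, one needs only a tail bound for $d$.

\begin{cor}\label{cor-word}
Fix a non-trivial element $w$ of the free group on $n$ letters. Let $X_1,\dots,X_n$ be independent Haar random matrices in $\GL_N(\Z_m)$, and put $Y_w=w(X_1,\dots,X_n)$. If $\Lambda_N:M_N(\Z_m)\to\Z_m^{D_N}$ is admissible and $(N^2-D_N)/N\to\infty$, then $\delta(\Lambda_N(Y_w))\to0$, uniformly in $m$. In particular, $\delta(Y_w[S])\to0$ whenever $N-S\to\infty$.
\end{cor}

\begin{proof}
We bound $d(Y_w)$ over $\F_q$ by the standard trajectory method; see \cite[\S\S3--4]{EJ}. For this purpose we may assume that $w$ is cyclically reduced, of length $\ell$.

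Fix $x_0\ne0$ and $e\ge1$. Apply the letters of the reduced word $w^e$ one at a time, obtaining $x_1,\dots,x_{\ell e}$. Suppose that $x_0,\dots,x_{i-1}$ are linearly independent. Because the word is reduced, $x_{i-1}$ is outside the subspace on which the next letter has been revealed. So $x_i$ is uniform outside a subspace of the span of $x_0,\dots,x_{i-1}$, and it falls in that span with probability at most $q^{i-N}$.

Summing over $i$ and $x_0$, the expected number of non-zero vectors killed by $f(Y_w)$ for some monic $f$ of degree $e$ is at most $2q^{\ell e}$. An eigenvalue of degree $e$ with geometric multiplicity at least $\ell+j+3$ produces at least $q^{e(\ell+j+3)}/2$ such vectors. Hence
\[
\PP(d(Y_w)\ge\ell+j+3)\le4\sum_{e\ge1}q^{-e(j+3)}\le q^{-j}.
\]
Over $\Z_m$, summation over the primes bounds the same probability by $2^{1-j}$. For fixed $j$ and large $N$, condition \eqref{hyp-all} holds for all $d<\ell+j+3$. Conditioning on the conjugacy class of $Y_w$, we obtain $\delta(\Lambda_N(Y_w))\le2^{2-j}$.
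\end{proof}

When $w$ is a letter and $S$ is fixed, this is the main theorem of \cite{Qiu}. For fixed $m$ and any $w$, the order $\omega(N)$ is needed. Indeed, after erasing $k<N$ rows, the remaining rows of $Y_w$ are linearly independent modulo $p\mid m$, whereas uniform rows are dependent with probability at least $p^{-k-1}$.

Our second application concerns pole placement by static output feedback, for a system with $N$ states, $a$ inputs and $b$ outputs. A generic system can be given any characteristic polynomial if $ab\ge N$ over an algebraically closed field \cite{GR}, and if $ab>N$ over $\mathbb R$ \cite{Wang}. Over a fixed finite ring, genericity gives no information on the proportion of such systems. We obtain almost the same threshold, for one target polynomial at a time.

\begin{cor}
Suppose that $4Cj\le a,b\le N/2$ and $ab\ge N+2j+12$. Let $G_1,G_2$ be matrices over $\Z_m$ of sizes $N\times a$ and $b\times N$. Assume that, modulo every prime $p\mid m$, both have full rank and $G_2G_1\ne0$. Fix a monic $P\in\Z_m[t]$ of degree $N$. Then, for all but a proportion at most $2^{1-j}$ of the matrices $B\in M_N(\Z_m)$, there is an $a\times b$ matrix $K$ over $\Z_m$ with
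\[
\det(t-B-G_1KG_2)=P(t).
\]
\end{cor}

\begin{proof}
The matrices $G_1KG_2$ form a direct summand of $M_N(\Z_m)$, with free quotient of rank $N^2-ab$. The quotient map $\Lambda$ is admissible, since $\tr(G_1KG_2)=\tr(KG_2G_1)$. Modulo $p$ we have $\rho(G_1KG_2)=\rank K$, because this rank is at most $N/2$. So $\Lambda$ is $(a+b)$-thin.

Theorem \ref{thm-thin}(i) applies to the companion matrix of $P$, for which $d=1$ and $z=N$. It shows that the image under $\Lambda$ of the conjugacy class of this matrix has density at least $1-2^{1-j}$.
\end{proof}

\section{A generalization}\label{sec-gen}

As in \cite[\S4]{Qiu}, let $\mathscr A$ be a compact Hausdorff local ring with closed maximal ideal $\mathfrak m$. Such a ring is profinite \cite[Proposition 5.1.2]{RZ}, and $\mathscr A/\mathfrak m$ is a finite field $\F_q$. We define $d(A)$, $z(A)$, admissibility and thinness by reduction modulo $\mathfrak m$.

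\begin{thm}
Theorems \ref{thm-corner}, \ref{thm-all} and \ref{thm-thin} and Corollary \ref{cor-word} hold with $\mathscr A$ in place of $\Z_m$. The bound $2^{1-j}$ may be replaced by $q^{-j}$. In Theorem \ref{thm-thin}{\rm(ii)}, one replaces $p$ by $q$ and $A\bmod p$ by $A\bmod\mathfrak m$.
\end{thm}

\begin{proof}
The lower bounds, and the tail bound for $d(Y_w)$, were proved over $\F_q$.

For the upper bounds, let $J$ be a proper open ideal. Then $\mathscr A/J$ is a finite local ring with residue field $\F_q$, and $X$ reduces to a Haar random matrix over it. Proposition \ref{prop-field} and Lemma \ref{lem-lift} give the bound $q^{-j}$ modulo $J$, independently of $J$. By regularity of the measures, the supremum defining $\delta$ may be taken over the clopen subsets of $\mathscr A^D$. Each of these is the preimage of a subset of some $(\mathscr A/J)^D$, so the bound holds over $\mathscr A$. The statement on words then follows as in Corollary \ref{cor-word}.
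\end{proof}

\begin{rem}
Let $\mathscr A$ be the ring of $p$-adic integers, let $A\in M_N(\mathscr A)$ be arbitrary, and suppose that $S\le N-d(A)-j-5$. Then $(XAX^{-1})[S]$ can be coupled with an additive Haar random matrix in $M_S(\mathscr A)$ so that the two are equal with probability at least $1-p^{-j}$. Up to this error in total variation, the full configuration of eigenvalues of the truncation in $\overline{\mathbb Q}_p$ does not depend on $A$, and has the law studied by Shen and Van Peski \cite{SV}.
\end{rem}

\end{document}
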